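\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\umed}{\operatorname{umed}}

\begin{document}

\title{Universal robust estimators for monotone families and the price of continuity on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\theta$ be a one-parameter family with positive densities and monotone likelihood ratio, continuous in total variation. Call an estimator $T$ universal if, for every contamination rate and every estimator $S$, some nondecreasing function of $T$ has maximum biases no larger than those of $S$ at every $\theta$. We prove that a universal estimator exists. For smooth families on the nonnegative integers whose score is strictly monotone in both arguments we construct one that is Fisher-consistent. In these families the estimator of Maronna and Yohai keeps two parameter values apart up to at least half of the largest possible contamination rate, and the constant one half is sharp. Closing this gap has a price. For the Poisson family, the binomial with at least two trials and the negative binomial with shape greater than one, every Fisher-consistent universal estimator is discontinuous. To come within $\delta$ of the optimal rates on a suitable compact interval, a Fisher-consistent estimator needs a local Lipschitz constant of order $1/\delta$. This order is attained by an estimator that agrees with that of Maronna and Yohai near the model.
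\end{abstract}

\section{Introduction}

Suppose that a fraction $\eps$ of a sample from $F_\theta$ may be replaced by arbitrary values. For symmetric unimodal location families, Huber (1964) showed that the median has the smallest maximum bias among equivariant estimators. Thus one estimator serves for all $\eps$.

For families on the integers, Maronna and Yohai (2019) found the M-estimator with smallest gross error sensitivity (GES). It equates the uniform medians of the sample and of the model. As they point out, the GES concerns infinitesimal $\eps$, and their theorem implies no optimality of the bias at a positive $\eps$.

The closest earlier work on positive $\eps$ is that of He and Simpson (1993). They derived a general lower bound on the bias from the overlap of two contamination neighborhoods, and found it tight or nearly tight in several models, including discrete exponential families. They also showed that the minimum variation distance estimator attains it within a constant factor; see also Donoho and Liu (1988). Martin and Zamar (1989) and Riedel (1989) treated scale and location problems for a given neighborhood. For the binomial family, Cho et al.\ (2025) gave an estimator that does not use $\eps$ and is locally minimax up to a constant factor.

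In this paper we ask for one estimator that loses nothing, at any $\eps$ and any $\theta$. No estimator has the smallest bias at every $\theta$, since a constant has no bias at one point. We therefore allow a monotone recalibration, and call $T$ \emph{universal} if at each $\eps$ every competitor is matched or beaten, at all $\theta$, by $h\circ T$ for some nondecreasing $h$. The function $h$ may depend on $\eps$ and on the competitor, and $h\circ T$ need not be Fisher-consistent. The estimator $T$ depends on neither. We show that a monotone likelihood ratio can take the place of symmetry and invariance in this form of Huber's theorem. On the other hand, for the Poisson family and several others, no continuous Fisher-consistent estimator can play the role of the median.

Section \ref{secSep} characterizes universality by separation levels. Section \ref{secUni} gives the sharp loss of the uniform median, the existence theorems, and matching bounds on the price of continuity. Section \ref{secAsy} contains the asymptotic results and Section \ref{secPoi} treats the Poisson family. The proofs are collected in Section \ref{secApp}.

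\section{The separation level\label{secSep}}

Let $\Theta$ be an open interval and let $F_\theta$, $\theta\in\Theta$, have densities $p(x,\theta)$ on a sample space $X\subset\mathbb R$. An estimator is a functional $T$, with values in $[-\infty,\infty]$, defined on all distributions on $X$. It is Fisher-consistent on $J\subset\Theta$ if $T(F_\theta)=\theta$ for $\theta\in J$; we omit $J$ when $J=\Theta$. Write $\bar G=1-G$, and for $0\le\eps<1$ put
\[
V_\eps(\theta)=\{(1-\eps)F_\theta+\eps H:\ H\text{ a distribution on }X\}.
\]
The upward and downward maximum biases of $T$ are
\[
B_T^{+}(\theta,\eps)=\sup_{G\in V_\eps(\theta)}(T(G)-\theta)^+,\qquad
B_T^{-}(\theta,\eps)=\sup_{G\in V_\eps(\theta)}(\theta-T(G))^+.
\]

Since $V_\eps(\theta)$ consists of the distributions that dominate the measure $(1-\eps)F_\theta$, we have
\begin{equation}
V_\eps(\alpha)\cap V_{\eps'}(\beta)\neq\emptyset\iff
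\int\max\{(1-\eps)p(\cdot,\alpha),(1-\eps')p(\cdot,\beta)\}\le1.\label{overlap}
\end{equation}
Let $d(G,H)=\sup_A|G(A)-H(A)|$ and $d(\alpha,\beta)=d(F_\alpha,F_\beta)$. By (\ref{overlap}), $V_\eps(\alpha)$ and $V_\eps(\beta)$ are disjoint exactly when
\[
\eps<\eps^*(\alpha,\beta)=\frac{d(\alpha,\beta)}{1+d(\alpha,\beta)}.
\]
This is the fact behind the bounds of Huber and of He and Simpson.

We say that $T$ \emph{separates} $\alpha<\beta$ at level $\eps$ if $T(G)<T(H)$ for all $G\in V_\eps(\alpha)$ and $H\in V_\eps(\beta)$. The \emph{separation level} $\eps_T(\alpha,\beta)$ is the supremum of these $\eps$, or $0$ if there are none. It is a variant of the breakdown functions of He et al.\ (1990), with both hypotheses contaminated. Clearly $\eps_T\le\eps^*$.

\begin{lemma}\label{LemEquiv}
The following are equivalent.

(a) $\eps_T(\alpha,\beta)=\eps^*(\alpha,\beta)$ for all $\alpha<\beta$.

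(b) For every $\eps$ and every estimator $S$ there is a nondecreasing function $h$ on $[-\infty,\infty]$ such that $B^{\pm}_{h\circ T}(\theta,\eps)\le B^{\pm}_S(\theta,\eps)$ for both signs and all $\theta$.
\end{lemma}

The proof is in Section \ref{ApEquiv}. An estimator with these properties is called \emph{universal}. By (a), the notion is unaffected by increasing changes of parameter. In the normal location family the median is universal, because its range on $V_\eps(\theta)$, for $\eps<1/2$, has endpoints $\theta\pm\Phi^{-1}(1/(2-2\eps))$.

\section{Universal estimators\label{secUni}}

Let $\psi_0(x,\theta)=\partial\log p(x,\theta)/\partial\theta$. In all that follows, except Theorem \ref{ThGeneral}, we assume:

\begin{description}
\item[A1] $X$ is $\{0,1,2,\dots\}$ or $\{0,\dots,N\}$ with $N\ge1$, and $p(x,\theta)$ is positive and twice continuously differentiable in $\theta$.
\item[A2] $\psi_0$ is strictly increasing in $x$, and $\partial\psi_0/\partial\theta<0$.
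\end{description}

These are a smooth version of the hypotheses of Theorem 1 of Maronna and Yohai (2019). They hold for every exponential family $p(x,\theta)\propto w(x)e^{\theta x}$ with $w>0$ on $X$, in the interior of its parameter set.

\subsection{The uniform median approach}

Let $\widetilde G$ be the distribution function obtained by spreading the mass of $G$ at each $k$ uniformly over $[k-1/2,k+1/2]$, and let $\umed(G)$ be its smallest median. The function $\theta\mapsto\umed(F_\theta)$ is continuous and strictly increasing. The estimator $U$ of Maronna and Yohai solves $\umed(F_{U(G)})=\umed(G)$. If there is no solution, we take the corresponding endpoint of $\Theta$.

\begin{theorem}\label{ThUmed}
Under A1--A2, for all $\alpha<\beta$,
\[
\eps_U(\alpha,\beta)\ge\frac{d(\alpha,\beta)}2=\frac{1+d(\alpha,\beta)}{2}\,\eps^*(\alpha,\beta).
\]
For every $d_0\in(0,1)$ there is a sequence of exponential families on the nonnegative integers, with a pair $\alpha<\beta$ in each, along which $d(\alpha,\beta)\to d_0$ and $\eps_U(\alpha,\beta)\to d_0/2$.
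\end{theorem}

The proof is in Section \ref{ApUmed}. Thus the separation levels of $U$ can be at most doubled, and there are families that leave room for a factor arbitrarily close to two. We show next that one estimator can use all the available room, for all pairs at once.

\subsection{The optimal estimator}

Existence requires neither smoothness nor discreteness.

\begin{theorem}\label{ThGeneral}
Let the $F_\theta$ have positive densities with respect to a common measure on a Borel set $X\subset\mathbb R$. Assume that $p(x,\beta)/p(x,\alpha)$ is nondecreasing in $x$ whenever $\alpha<\beta$, and that $d(\alpha,\beta)$ is continuous. Then a universal estimator exists.
\end{theorem}

The proof, in Section \ref{ApGeneral}, does not give Fisher consistency. Under A1--A2 we obtain it by a different and more explicit construction.

Let $X'=\{k\in X:k+1\in X\}$. For $k\in X'$ and $\alpha\le\beta$ define
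\[
D(k,\theta)=-\frac{\partial F_\theta(k)}{\partial\theta},\qquad
\rho(k,\theta)=\frac{F_\theta(k)}{D(k,\theta)},
\]
and for $x\in X$ put $\ell(x,\alpha,\beta)=\int_0^1\psi_0(x,\alpha+u(\beta-\alpha))\,du$. A \emph{cut} of $(\alpha,\beta)$ is a $k\in X'$ such that $\ell(k,\alpha,\beta)\le0\le\ell(k+1,\alpha,\beta)$. For $\alpha<\beta$ it is a place where the two densities cross.

\begin{lemma}\label{LemCuts}
(a) Every pair has one cut or two consecutive cuts; call the smallest $k_-(\alpha,\beta)$ and the largest $k_+(\alpha,\beta)$. Sufficiently close pairs have no other cuts. If $\alpha<\beta$, the cuts are the maximizers of $F_\alpha(k)-F_\beta(k)$, and the maximum is $d(\alpha,\beta)$.

(b) If $\alpha\le\alpha'$, $\beta\le\beta'$ and the two pairs differ, then $k_+(\alpha,\beta)\le k_-(\alpha',\beta')$.

(c) On $X'$ we have $D>0$, $\rho$ is increasing in $k$, and $\bar F_\theta(k)/D(k,\theta)$ is nonincreasing in $k$.
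\end{lemma}

A \emph{path} is a pair of locally Lipschitz functions $a(\eps)\le b(\eps)$, with values in $\Theta$, such that $\eps^*(a(\eps),b(\eps))=\eps$ and, almost everywhere,
\begin{equation}
\rho(k_-(a,b),a)\le-(1-\eps)a'\le\rho(k_+(a,b),a).\label{incl}
\end{equation}
Along a path we write
\begin{equation}
f_\eps(k)=(1-\eps)F_{a(\eps)}(k),\qquad g_\eps(k)=(1-\eps)\bar F_{b(\eps)}(k).\label{fg}
\end{equation}
Then $f_\eps+g_\eps\le1$, with equality at the cuts. While there is a single cut $k$, (\ref{incl}) just says that $f_\eps(k)$ and $g_\eps(k)$ stay constant.

\begin{lemma}\label{LemPaths}
(a) For each $t\in\Theta$ there is exactly one path $(a_t,b_t)$ with $a_t(0)=b_t(0)=t$, defined on a maximal interval $[0,\omega_t)$. The function $a_t$ is strictly decreasing and $b_t$ is strictly increasing. If $t\le t'$, then $a_t\le a_{t'}$ and $b_t\le b_{t'}$ wherever both paths are defined.

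(b) Every pair $\alpha<\beta$ lies on at least one of these paths.

(c) Along a path, for almost all $\eps$, we have $\partial_\eps f_\eps(k)\le0\le\partial_\eps g_\eps(k)$ when $k\ge k_+(a,b)$, and the reverse inequalities when $k\le k_-(a,b)$.
\end{lemma}

Both lemmas are proved in Section \ref{ApLemmas}. Put $k_\pm(\theta)=k_\pm(\theta,\theta)$ and, with $k$ ranging over $X'$,
\begin{align*}
L(\alpha,\eps)&=\{G:\ G(k)\ge(1-\eps)F_\alpha(k)\text{ for all }k\ge k_-(\alpha)\},\\
R(\beta,\eps)&=\{G:\ \bar G(k)>(1-\eps)\bar F_\beta(k)\text{ for all }k\le k_+(\beta)\}.
\end{align*}
With the convention $\sup\emptyset=\inf\Theta$, our estimator is
\begin{equation}
T^*(G)=\sup\{t\in\Theta:\ G\in R(b_t(\eps),\eps)\text{ for some }\eps\in[0,\omega_t)\}.\label{defT}
\end{equation}

\begin{theorem}\label{ThMain}
Under A1--A2, $T^*$ is Fisher-consistent and universal.
\end{theorem}

The proof is in Section \ref{ApMain}.

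\subsection{The price of continuity}

On the integers two paths may merge, and then $T^*$ has a jump. The next result shows that this is not a defect of our construction. It needs one more assumption.

\begin{description}
\item[A3] There are $\theta_0\in\Theta$ and $K\in X$ such that $\psi_0(K,\theta_0)=0$ and $F_{\theta_0}(K-1)<1/2<F_{\theta_0}(K)$.
\end{description}

In an exponential family, A3 holds with $K=1$ if the member with mean one has $p(0)<1/2$, because $1\ge p(1)+2\bar F(1)$ gives $F(1)>1/2$. This covers the Poisson family, the binomial with $N\ge2$ and the negative binomial with shape $s>1$. Their values of $p(0)$ are $e^{-1}$, $(1-1/N)^N$ and $(1+1/s)^{-s}$.

For a compact interval $J\subset\Theta$, define the \emph{deficiency} of an estimator $S$ by
\[
\Delta_J(S)=\sup\{\eps^*(\alpha,\beta)-\eps_S(\alpha,\beta):\ \alpha<\beta\text{ in }J\}.
\]

\begin{theorem}\label{ThLower}
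Assume A1--A3. Let $\theta_0$ be interior to $J$ and let $0<\eta<1$. There are a distribution $G^*\in V_\eta(\theta_0)$ and constants $c,C,\delta_0>0$ with the following property. If $S$ is Fisher-consistent on $J$ and $\Delta_J(S)<\delta<\delta_0$, then there are distributions $G_-$ and $G_+$ such that
\[
d(G_\pm,G^*)\le C\delta,\qquad S(G_-)\le\theta_0-c,\qquad S(G_+)\ge\theta_0+c.
\]
In particular, the Lipschitz constant of $S$ with respect to $d$, on the closed ball of radius $C\delta$ about $G^*$, is at least $c/(C\delta)$.
\end{theorem}

The proof is in Section \ref{ApLower}. Letting $\delta\to0$ gives:

\begin{corollary}
Under A1--A3, every Fisher-consistent universal estimator has a point of discontinuity in $V_\eta(\theta_0)$ for every $\eta\in(0,1)$.
\end{corollary}

On the integers, weak convergence is the same as convergence in $d$, so this is a failure of the continuity usually required for qualitative robustness. By contrast, the median is continuous at every contaminated normal distribution.

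The order $1/\delta$ can be attained, and with a prescribed behavior at the model.

\begin{theorem}\label{ThUpper}
Assume A1--A2 and let $J\subset\Theta$ be a compact interval. There is a constant $C_J$ such that, for every $\delta>0$ and every estimator $W$ that is Fisher-consistent on $J$, some estimator $S$ has the following properties.

(a) $S$ is Fisher-consistent on $J$ and $\Delta_J(S)\le\delta$.

(b) On any set where $W$ is Lipschitz with constant $\Lambda$, $S$ is Lipschitz with constant $\max(\Lambda,C_J/\delta)$.

(c) If $\theta$ is interior to $J$ and $W$ is continuous at $F_\theta$, then $S=W$ on a neighborhood of $F_\theta$.
\end{theorem}

The proof is in Section \ref{ApUpper}. Take $W=U$. In the interior of $J$, the resulting estimator has the GES and the asymptotic distribution of $U$, while its separation levels are within $\delta$ of the best possible. Under A3, $U(G)$ is a smooth function of $G(K-1)$ and $G(K)$ near $F_{\theta_0}$, and so it is Lipschitz near $G^*$ if $\eta$ is small. Hence the order in Theorem \ref{ThLower} is exact.

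\section{Asymptotics\label{secAsy}}

Let $F_n$ be the empirical distribution of an i.i.d.\ sample of size $n$, and put $\widehat\theta_n=T^*(F_n)$.

\subsection{Consistency}

The jumps of $T^*$ do not prevent the separation from holding in finite samples, uniformly in the contamination.

\begin{theorem}\label{ThCons}
Assume A1--A2 and let $J\subset\Theta$ be a compact interval. There is $m>0$ such that, for all $\alpha<\beta$ in $J$ and $0\le\eps<\eps^*=\eps^*(\alpha,\beta)$, there are $\alpha<t_1<t_2<\beta$ for which both
\[
\sup_{G\in V_\eps(\alpha)}\mathrm P_G(\widehat\theta_n>t_1)\quad\text{and}\quad
\sup_{G\in V_\eps(\beta)}\mathrm P_G(\widehat\theta_n<t_2)
\]
are at most $2\exp\{-nm^2(\eps^*-\eps)^2/2\}$ for all $n$.
\end{theorem}

The proof is in Section \ref{ApMain}. Taking $\eps=0$ and using the Borel--Cantelli Lemma, we get $\widehat\theta_n\to\theta$ a.s.\ under every $F_\theta$.

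\subsection{Asymptotic distribution}

\begin{theorem}\label{ThNormal}
Assume A1--A2 and that $\psi_0(\cdot,\theta)$ has no zero on $X$. Put $k=k_+(\theta)$. For $G$ near $F_\theta$, $T^*(G)$ is the solution $t$ of $F_t(k)=G(k)$. Consequently, under $F_\theta$,
\[
n^{1/2}(\widehat\theta_n-\theta)\to_dN\left(0,\frac{F_\theta(k)\bar F_\theta(k)}{D(k,\theta)^2}\right).
\]
\end{theorem}

The proof is in Section \ref{ApNormal}. Thus near the model $T^*$ matches distribution functions where the score changes sign, whereas $U$ matches them at the median.

\section{Application to the Poisson distribution\label{secPoi}}

The assumptions hold with $\theta=\log\lambda$. In this section all quantities are expressed in terms of $\lambda$. The cuts of $\lambda<\lambda'$ are the integers $k$ with $k\le z\le k+1$, where $z=(\lambda'-\lambda)/\log(\lambda'/\lambda)$ is the logarithmic mean.

Let $\lambda>\log2$ and write $\umed(F_\lambda)=j-1/2+w$ with $j$ an integer and $0<w\le1$. Since $\partial F_\lambda(k)/\partial\lambda=-p(k,\lambda)$, the equality case of (\ref{eU}) below gives
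\[
\lim_{\lambda'\downarrow\lambda}\frac{\eps_{T^*}(\lambda,\lambda')}{\eps_U(\lambda,\lambda')}
=\frac{p(\lfloor\lambda\rfloor,\lambda)}{(1-w)p(j-1,\lambda)+w\,p(j,\lambda)}.
\]
Table \ref{Tab} shows this ratio and the asymptotic efficiencies. At these values the gain over $U$ is far smaller than the factor two allowed by Theorem \ref{ThUmed}. The estimator of Theorem \ref{ThUpper} with $W=U$ keeps the efficiency of $U$.

\begin{table}[ht]\centering
\caption{Local ratio of separation levels, and efficiencies\label{Tab}}
\begin{tabular}{cccc}\hline
$\lambda$&Ratio&Efficiency of $U$&Efficiency of $T^*$\\\hline
1.3&1.09&0.81&0.70\\
2.3&1.05&0.78&0.67\\
5.3&1.02&0.73&0.65\\\hline
\end{tabular}
\end{table}

The jumps of $T^*$ need not be small. The pair $(\log2,\log4)$ has $\eps^*=0.2$ and the two cuts $0$ and $1$. Decrease $\eps$ from $0.2$ to $0$, keeping $f_\eps(k)$ and $g_\eps(k)$ constant. With $k=0$ we arrive at $t=0.916\dots$, and with $k=1$ at $t=1.159\dots$.

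To see that both curves are paths, put $\varphi(\eps)=\log\{p(1,a)/p(1,b)\}$. On the two curves, $(1-\eps)\varphi'$ equals respectively
\[
-\frac{1-a}a+\frac{(b-1)(e^b-1)}b\quad\text{and}\quad-\frac{1-a^2}{a^2}+\frac{(b-1)(e^b-1-b)}{b^2}.
\]
At a zero of $\varphi$ in $(0,0.2]$ the logarithmic mean is one, so $ab\le1$, $a+b\ge2$ and $\log2\le a<1<b\le\log4$. There the first expression is positive and the second is negative. Hence on $(0,0.2)$ the only cut is $0$ on the first curve and $1$ on the second.

Let $G^*$ have density $0.8\max\{p(x,\log2),p(x,\log4)\}$. By (\ref{key}) below, $T^*(G^*)<0.917$, while $T^*((1-u)G^*+uF_{\log4})>1.159$ for every $u\in(0,1]$.

\section{Appendix: Proofs of results\label{secApp}}

We use the following standard fact. If $p(x,\beta)/p(x,\alpha)$ is nondecreasing in $x$, then $F_\beta\le F_\alpha$, and the ratios $F_\beta/F_\alpha$ and $\bar F_\beta/\bar F_\alpha$ are nondecreasing where defined. Under A1--A2 this applies to all $\alpha<\beta$, and the three ratios are strictly increasing on the points of $X$ where they are defined.

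\subsection{Proof of Lemma \ref{LemEquiv}\label{ApEquiv}}

Assume (a). With $\sup\emptyset=-\infty$, define the nondecreasing function
\[
h(t)=\sup\{\theta'-B_S^-(\theta',\eps):\ T(H)\le t\text{ for some }H\in V_\eps(\theta')\}.
\]
Let $G\in V_\eps(\theta)$ and $t=T(G)$. Taking $\theta'=\theta$ gives $h(t)\ge\theta-B_S^-(\theta,\eps)$. It remains to show that every $\theta'$ in the supremum satisfies
\[
\theta'-B_S^-(\theta',\eps)\le\theta+B_S^+(\theta,\eps).
\]
This is trivial if $\theta'\le\theta$. If $\theta'>\theta$, then $T$ does not separate $\theta$ and $\theta'$ at level $\eps$, so $\eps\ge\eps^*(\theta,\theta')$. The two neighborhoods then have a common element $G'$, and $S(G')$ is at least the left side and at most the right side.

Assume (b) and let $\eps<\eps^*(\alpha,\beta)$. Take $S=\alpha$ on $V_\eps(\alpha)$ and $S=\beta$ elsewhere. Then $h\circ T$ equals $\alpha$ on $V_\eps(\alpha)$ and $\beta$ on $V_\eps(\beta)$. As $h$ is nondecreasing, $T$ separates $\alpha$ and $\beta$ at level $\eps$.

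\subsection{Proof of Theorem \ref{ThUmed}\label{ApUmed}}

Choose $y$ with $\widetilde F_\alpha(y)+\widetilde F_\beta(y)=1$, and put $r=\widetilde F_\beta(y)$. Then $r<1/2$ and $\umed(F_\alpha)<y<\umed(F_\beta)$. Suppose that $(1-\eps)(1-r)>1/2$. For all $G\in V_\eps(\alpha)$ and $H\in V_\eps(\beta)$ we have $\widetilde G(y)>1/2>\widetilde H(y)$, and so $U(G)<U(H)$. Therefore
\begin{equation}
\eps_U(\alpha,\beta)\ge\frac12\left(1-\frac r{1-r}\right)
=\frac{\widetilde F_\alpha(y)-\widetilde F_\beta(y)}{2\widetilde F_\alpha(y)}.\label{eU}
\end{equation}
If $X$ is infinite and $y\ge1/2$, equality holds: contaminate $F_\alpha$ at a large integer and $F_\beta$ at $0$.

Write $d(\alpha,\beta)=\widetilde F_\alpha(z)-\widetilde F_\beta(z)$ for a suitable $z$. The smoothed distributions also have monotone likelihood ratio. If $z\ge y$, then
\[
d(\alpha,\beta)\le1-\frac{\widetilde F_\beta(z)}{\widetilde F_\alpha(z)}\le1-\frac r{1-r}.
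\]
If $z<y$, the same holds with the ratio $(1-\widetilde F_\alpha(z))/(1-\widetilde F_\beta(z))$. This proves the inequality.

For sharpness take the Conway--Maxwell--Poisson family $p(x,\theta)\propto e^{\theta x}/(x!)^\nu$, with $e^\alpha=2^{\nu/2}$ and $e^\beta=2^\nu d_0/(1-d_0)$. As $\nu\to\infty$, $F_\alpha$ tends to the point mass at $1$, and $F_\beta$ to the distribution with masses $1-d_0$ at $1$ and $d_0$ at $2$. Thus $d(\alpha,\beta)\to d_0$.

Let $d_0/2<\eps<1/2$. Obtain $G\in V_\eps(\alpha)$ by contaminating at $2$, and $H\in V_\eps(\beta)$ by contaminating at $0$. For $0<v<1$,
\[
\widetilde G(1/2+v)\to(1-\eps)v,\qquad\widetilde H(1/2+v)\to\eps+(1-\eps)(1-d_0)v.
\]
If $v$ is slightly less than $1/(2-2\eps)$, the first limit is below $1/2$ and the second is above $1/2$. Hence $U(H)\le U(G)$ for large $\nu$, and $\limsup\eps_U\le d_0/2$.

\subsection{Proof of Theorem \ref{ThGeneral}\label{ApGeneral}}

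We show that the required inequalities between values of $T$ contain no cycle. The method of shortening a cycle is analogous to that of Rose (1958) for revealed preference with two goods, and the weighted sum at the end is a standard device of utility theory.

Let $\mathcal P$ be the set of pairs $P=(\alpha,\beta)$ of rational points of $\Theta$ with $\alpha<\beta$ and $\eps^*(P)>0$. Let $A$ range over the lower half-lines, open or closed, together with $\emptyset$ and $\mathbb R$. Put
\[
f_P(A)=(1-\eps^*(P))F_\alpha(A),\qquad g_P(A)=(1-\eps^*(P))F_\beta(A^c).
\]
Then $f_P+g_P\le1$, with equality at a half-line $A_P$ where the densities cross. Write $P\to Q$ if $\sup_A\{g_P(A)+f_Q(A)\}<1$. Thus $P\to P$ never holds.

We claim that
\begin{equation}
P\to Q\to P'\ \text{ and }\ \eps^*(Q)\le\min\{\eps^*(P),\eps^*(P')\}\ \text{ imply }\ P\to P'.\label{short}
\end{equation}
At $A_Q$ the two relations give $g_P<g_Q$ and $f_{P'}<f_Q$. The ratio $g_P/g_Q$ is monotone in $A$, in one direction or the other, and is at most one at both $\emptyset$ and $A_Q$. Hence for $A\subset A_Q$ we have $g_P+f_{P'}\le g_Q+f_{P'}$. Likewise $f_{P'}/f_Q$ is monotone and is at most one at both $A_Q$ and $\mathbb R$. Hence for $A\supset A_Q$ we have $g_P+f_{P'}\le g_P+f_Q$. This proves (\ref{short}).

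If there were a cycle, repeatedly deleting a member with smallest $\eps^*$ would lead to $P\to P$. So there is none.

Say that $G$ is \emph{below} $P=(\alpha,\beta)$ if there is $\eps<\eps^*(P)$ with $G(A)\ge(1-\eps)F_\alpha(A)$ for all $A$. Say that $G$ is \emph{above} $P$ if there is $\eps<\eps^*(P)$ with $G(A^c)\ge(1-\eps)F_\beta(A^c)$ for all $A$. If $G$ is above $P$ and below $Q$, then $(1+u)(g_P+f_Q)\le1$ for some $u>0$, so that $P\to Q$.

Let $I(G)$ be the set of $P$ for which there is a chain $P=P_0\to\dots\to P_j$, $j\ge0$, with $G$ above $P_j$. Choose summable weights $w_P>0$ and define
\[
T(G)=\sum_{P\in I(G)}w_P.
\]
Let $G$ be below $Q$ and $H$ above $Q$. Every chain for $G$ can be extended by $Q$, so $I(G)\subset I(H)$. Moreover $Q\in I(H)$, while $Q\notin I(G)$ because there are no cycles. Hence $T(G)<T(H)$.

Finally, let $\alpha<\beta$ be arbitrary and $\eps<\eps^*(\alpha,\beta)$. By continuity there is $Q=(\alpha',\beta')\in\mathcal P$ with $\alpha\le\alpha'<\beta'\le\beta$ and $\eps^*(Q)>\eps$. By stochastic ordering, all of $V_\eps(\alpha)$ is below $Q$ and all of $V_\eps(\beta)$ is above $Q$. So $T$ is universal.

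\subsection{Proofs of Lemmas \ref{LemCuts} and \ref{LemPaths}\label{ApLemmas}}

\textbf{Lemma \ref{LemCuts}.} By A2, $\ell$ is strictly increasing in $x$, and it is continuous and strictly decreasing in each of $\alpha$ and $\beta$. For $\alpha<\beta$ we have $(\beta-\alpha)\ell=\log\{p(x,\beta)/p(x,\alpha)\}$, which takes both signs. So does $\ell(\cdot,\theta,\theta)$, since it lies between $\ell(\cdot,\theta,\beta)$ and $\ell(\cdot,\alpha,\theta)$ for $\alpha<\theta<\beta$. This gives the description of the cuts in (a). The assertion on close pairs holds because the inequalities $\ell(k_-)<0<\ell(k_++1)$ are strict.

If $k$ and $k'$ are cuts of the two pairs in (b), then $\ell(k,\alpha',\beta')<0\le\ell(k'+1,\alpha',\beta')$, and so $k\le k'$.

For (c), stochastic ordering gives $s_k=\sum_{x\le k}\psi_0(x,\theta)p(x,\theta)\le0$ for all $k\in X$. If $s_k=0$ with $k\in X'$, then $\psi_0(k,\theta)\ge0$ and $s_{k+1}>0$, which is impossible. Thus $D=-s_k>0$. Next, $1/\rho=-\mathrm E_\theta(\psi_0\mid x\le k)$ is decreasing in $k$. Finally, $D/\bar F_\theta=\partial\log\bar F_\theta/\partial\theta$ is nondecreasing in $k$, because $\bar F_\beta/\bar F_\theta$ is so for every $\beta>\theta$.

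\medskip

\textbf{Lemma \ref{LemPaths}.} We begin with (c). Let $\eps$ be an interior point at which $a$ and $b$ are differentiable and (\ref{incl}) holds. Then
\begin{align*}
\partial_\eps f_\eps(k)&=D(k,a)\{-(1-\eps)a'-\rho(k,a)\},\\
\partial_\eps g_\eps(k)&=D(k,b)\{(1-\eps)b'-\bar F_b(k)/D(k,b)\}.
\end{align*}
The statements on $f$ follow from (\ref{incl}) and Lemma \ref{LemCuts}(c). If $k$ is a cut at $\eps$, then $u\mapsto f_u(k)+g_u(k)$ has a maximum at $\eps$, so $\partial_\eps g_\eps(k)=-\partial_\eps f_\eps(k)$. Thus $\partial_\eps g_\eps(k_-)\le0\le\partial_\eps g_\eps(k_+)$, and Lemma \ref{LemCuts}(c) gives the statements on $g$. We also see that $a'<0<b'$.

For pairs in a compact interval the cuts lie in a finite set, by Lemma \ref{LemCuts}(b), and on this set $D$ is bounded away from $0$ and $\infty$. Hence the difference quotients of $d(\alpha,\beta)$ in $\beta$, and those of $-d(\alpha,\beta)$ in $\alpha$, lie locally between two positive constants. It follows that $\eps^*(a,b)=\eps$, $b\ge a$, defines a locally Lipschitz function $b=\Gamma(a,\eps)$, strictly increasing in $a$, on
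\[
\Omega=\{(a,\eps):\ 0\le\eps<\textstyle\sup_{b>a}\eps^*(a,b)\}.
\]
This set is relatively open in $\Theta\times[0,1)$.

So (\ref{incl}) is a scalar differential inclusion for $a$. Its right side has nonempty compact convex values, is locally bounded, and is upper semicontinuous by Lemma \ref{LemCuts}(a). Extend it to $\eps<0$ by its value at $0$. Such an inclusion on an open set has a solution through each point, which can be continued in both directions until it leaves any given compact subset (Filippov 1988, \S7, Theorems 1 and 2). This gives existence in (a).

If two paths have $a_1<a_2$ at some $\eps$, then $b_1<b_2$, and $k=k_+(a_1,b_1)\le k_-(a_2,b_2)$. Therefore, at almost all such $\eps$,
\[
(1-\eps)(a_2-a_1)'\le\rho(k,a_1)-\rho(k,a_2)\le M(a_2-a_1),
\]
where $M$ is a local Lipschitz constant. By Gronwall's inequality, two paths that meet coincide from then on. This gives the uniqueness and the ordering in (a).

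For (b), solve backwards from $a=\alpha$ at $\eps=\eps^*(\alpha,\beta)$. While $\eps\ge0$ we have $\alpha\le a\le b\le\beta$, so the solution stays in a compact subset of $\Omega$. It therefore reaches $\eps=0$.

\subsection{Proofs of Theorems \ref{ThMain} and \ref{ThCons}\label{ApMain}}

The definitions of $L$, $R$ and $T^*$ make sense for any real sequence $(G(k))_{k\in X'}$, and we use them in this generality. We first show that
\begin{equation}
L(a_t(\eps),\eps)\cap R(b_{t'}(\eps'),\eps')=\emptyset\quad\text{if }t\le t',\ \eps<\omega_t,\ \eps'<\omega_{t'}.\label{disj}
\end{equation}

Suppose that $\eps\le\eps'$, and use the path of $t'$ in (\ref{fg}). Let $k$ be the largest cut that occurs on $[\eps,\eps']$, and let it occur at $u$. By Lemma \ref{LemPaths}(c), $f(k)$ is nonincreasing and $g(k)$ is nondecreasing on this interval. Hence
\begin{equation}
f_\eps(k)+g_{\eps'}(k)\ge f_u(k)+g_u(k)=1.\label{ge1}
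\end{equation}
If $\eps>\eps'$, use the path of $t$ and the smallest cut $k$ on $[\eps',\eps]$. Now $f(k)$ is nondecreasing and $g(k)$ is nonincreasing, and (\ref{ge1}) holds again.

In both cases, by Lemma \ref{LemPaths}(a), the path used satisfies $a(\eps)\ge a_t(\eps)$ and $b(\eps')\le b_{t'}(\eps')$. Hence
\begin{equation}
(1-\eps)F_{a_t(\eps)}(k)+(1-\eps')\bar F_{b_{t'}(\eps')}(k)\ge1.\label{ge2}
\end{equation}
Also $k_-(a_t(\eps))\le k\le k_+(b_{t'}(\eps'))$, by Lemma \ref{LemCuts}(b). Indeed, in the first case $k$ is at least a cut at $\eps$, and the path stays below $b_{t'}(\eps')$. In the second case $k$ is at most a cut at $\eps'$, and the path stays above $a_t(\eps)$. By (\ref{ge2}), a common element of the two sets would have $G(k)+\bar G(k)>1$. This proves (\ref{disj}).

From (\ref{defT}) and (\ref{disj}),
\begin{equation}
T^*\le t\ \text{ on }L(a_t(\eps),\eps),\qquad T^*\ge t\ \text{ on }R(b_t(\eps),\eps).\label{key}
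\end{equation}
Since $F_\theta\in L(\theta,0)$, and $F_\theta\in R(t,0)$ for all $t<\theta$, the estimator is Fisher-consistent.

Let $J$ be a compact interval and
\[
m=\inf_{\theta\in J}\min\{F_\theta(0),\bar F_\theta(k_+(\theta))\}>0.
\]
Take $\alpha<\beta$ in $J$ and $0\le\eps<\eps'<\eps^*(\alpha,\beta)$. There are $\beta_1,\alpha_2\in(\alpha,\beta)$ with $\eps^*(\alpha,\beta_1)=\eps^*(\alpha_2,\beta)=\eps'$. By Lemma \ref{LemPaths} these two pairs lie on the paths of points $t_1$ and $t_2$, and $\alpha<t_1<t_2<\beta$. A sequence at uniform distance less than $m(\eps'-\eps)$ from $V_\eps(\alpha)$ belongs to $L(\alpha,\eps')$. The same holds for $V_\eps(\beta)$ and $R(\beta,\eps')$. Writing $\mathrm{dist}$ for this distance, we get from (\ref{key})
\begin{equation}
\begin{aligned}
\mathrm{dist}(G,V_\eps(\alpha))<m(\eps'-\eps)&\ \Longrightarrow\ T^*(G)\le t_1,\\
\mathrm{dist}(G,V_\eps(\beta))<m(\eps'-\eps)&\ \Longrightarrow\ T^*(G)\ge t_2.
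\end{aligned}\label{stab}
\end{equation}
In particular $T^*$ separates $\alpha$ and $\beta$ at level $\eps$, which proves Theorem \ref{ThMain}.

For Theorem \ref{ThCons}, take $\eps'=(\eps+\eps^*)/2$ in (\ref{stab}) and apply the inequality $\mathrm P_G(\sup|F_n-G|\ge u)\le2\exp(-2nu^2)$ of Massart (1990).

\subsection{Proof of Theorem \ref{ThLower}\label{ApLower}}

We approach one pair with two cuts along two chains of overlapping neighborhoods, which start on opposite sides of $\theta_0$.

\medskip
\textbf{The distribution $G^*$.} Put $\pi(\theta)=p(K,\theta)$. By A2 and A3, $\pi'(\theta_0)=0$ and $\pi''(\theta_0)<0$. Since $\psi_0(\cdot,\theta_0)$ takes both signs, $K\pm1\in X$. Moreover $D(K,\theta_0)=D(K-1,\theta_0)$; call this number $D_0$.

Take $\alpha^*<\theta_0<\beta^*$ close to $\theta_0$ with $\pi(\alpha^*)=\pi(\beta^*)$. The cuts of this pair are $K-1$ and $K$. Put $\tau=\eps^*(\alpha^*,\beta^*)$. As the pair tends to $(\theta_0,\theta_0)$, both $(\theta_0-\alpha^*)/\tau$ and $(\beta^*-\theta_0)/\tau$ tend to $1/(2D_0)$. Let $G^*$ have density
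\[
(1-\tau)\max\{p(x,\alpha^*),p(x,\beta^*)\}.
\]
It belongs to $V_\tau(\alpha^*)\cap V_\tau(\beta^*)$. By monotonicity of the likelihood ratio, this density is at least $(1-\tau)\{\pi(\alpha^*)/\pi(\theta_0)\}p(x,\theta_0)$. So $G^*\in V_\eta(\theta_0)$ for small $\tau$.

\medskip
\textbf{A curve of pairs.} Fix $\gamma>0$ such that $q=F_{\theta_0}(K)-\gamma>1/2$. For small $\tau$ and $0\le\eps\le\tau$, define $a(\eps)$ and $b(\eps)$ near $\theta_0$ by
\begin{equation}
f_\eps(K)=G^*(K)+\gamma(\tau-\eps)=1-g_\eps(K),\label{curve}
\end{equation}
with the notation (\ref{fg}). Then $a(\tau)=\alpha^*$, $b(\tau)=\beta^*$ and $a(0)=b(0)$. Differentiating (\ref{curve}) shows that $a'\to-q/D_0$ and $b'\to(1-q)/D_0$ uniformly as $\tau\to0$. Thus, as functions of $v$, in $C^1[0,1]$,
\[
\frac{a(\tau v)-\theta_0}\tau\to\frac{q(1-v)-1/2}{D_0},\qquad
\frac{b(\tau v)-\theta_0}\tau\to\frac{1/2-(1-q)(1-v)}{D_0}.
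\]
Taylor expansion of $\pi$ and $\pi'$ gives, also in $C^1[0,1]$,
\[
\frac{\pi(a(\tau v))-\pi(b(\tau v))}{\tau^2}\to\frac{|\pi''(\theta_0)|(2q-1)}{2D_0^2}\,v(1-v).
\]
The left side vanishes at $v=0$ and $v=1$. Hence for all small $\tau$ there is $c_0>0$ such that
\begin{equation}
\pi(a(\eps))-\pi(b(\eps))\ge c_0\,\eps(\tau-\eps),\qquad0\le\eps\le\tau.\label{gap}
\end{equation}
For small $\tau$ we also have $a(0)>\theta_0$, $a'<0<b'$ and $\ell(K+1,a,b)>0$, and all values of $a$ and $b$ lie in $J$. Fix such a $\tau$, and choose $\eps_0\in(0,\tau)$ with $a(\eps_0)>\theta_0$.

On $[\eps_0,\tau]$ the difference $p(K+1,b)-p(K+1,a)$ has a positive minimum. Together with (\ref{curve}) and (\ref{gap}), this shows that $K$ is a cut and $\eps^*(a(\eps),b(\eps))=\eps$. Since $f_\eps+g_\eps$ is unimodal in $k$, it also shows that for some $c_1>0$
\[
f_\eps(k)+g_\eps(k)\le1-c_1(\tau-\eps)\quad\text{for all integers }k\ne K.
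\]
As $d$ is locally Lipschitz, there is $C_1$ with $\sup_k|f_{\eps'}(k)-f_\eps(k)|\le C_1|\eps'-\eps|$.

\medskip
\textbf{The chain.} Choose $r\in(0,1)$ with $C_1r\le c_1/2$. Put $\eps_{i+1}=\eps_i+r(\tau-\eps_i)$, $a_i=a(\eps_i)$ and $b_i=b(\eps_i)$. Use the last two bounds for $k\ne K$, and (\ref{curve}) for $k=K$. With $c_2=\min(c_1/2,\gamma r)$ we obtain
\begin{equation}
\sup_{k\in\mathbb Z}\{f_{\eps_{i+1}}(k)+g_{\eps_i}(k)\}\le1-c_2(\tau-\eps_i).\label{slack}
\end{equation}
Since $a_{i+1}<b_i$ and the likelihood ratio is monotone, the left side equals
\[
\sum_x\max\{(1-\eps_{i+1})p(x,a_{i+1}),\,(1-\eps_i)p(x,b_i)\}.
\]

Let $\Delta_J(S)<\delta<\eps_0$, and let $j$ be the first index with $c_2(\tau-\eps_j)<2\delta$. Lowering both levels by $\delta$ increases the sum by at most $2\delta$. Hence by (\ref{overlap}) and (\ref{slack}), for each $i<j$ there is
\[
G_i\in V_{\eps_i-\delta}(b_i)\cap V_{\eps_{i+1}-\delta}(a_{i+1}).
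\]
The estimator $S$ separates $a_i$ and $b_i$ at level $\eps_i-\delta$ for every $i$. Therefore, for all $G\in V_{\eps_j-\delta}(b_j)$,
\[
a(\eps_0)=S(F_{a(\eps_0)})<S(G_0)<\dots<S(G_{j-1})<S(G).
\]
Write $G^*=(1-\tau)F_{\beta^*}+\tau H$ and take
\[
G_+=(1-\eps_j+\delta)F_{b_j}+(\eps_j-\delta)H.
\]
Since $\tau-\eps_j<2\delta/c_2$ and $b$ is Lipschitz, $d(G_+,G^*)\le C\delta$. Also $S(G_+)>a(\eps_0)>\theta_0$, where neither $C$ nor $a(\eps_0)$ depends on $S$ or $\delta$.

The construction of $G_+$ used $F_{\theta_0}(K)>1/2$, but not that $X$ is bounded below. Apply it after the reflection $(x,\theta)\mapsto(-x,-\theta)$, using $\bar F_{\theta_0}(K-1)>1/2$. If $\tau$ is small enough for both constructions, this yields $G_-$ for the same $G^*$, and completes the proof.

\subsection{Proof of Theorem \ref{ThUpper}\label{ApUpper}}

We use the familiar device of clipping one estimator to an interval supplied by another. Let $T_J$ be $T^*$ truncated to $J$, and put $s=m\delta$ with $m$ as in (\ref{stab}). By (\ref{defT}), $T_J$ does not increase when the sequence $G$ increases. Writing $G+u$ for the sequence $G(k)+u$, define
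\[
T^-(G)=\frac1s\int_0^sT_J(G+u)\,du,\qquad T^+(G)=\frac1s\int_0^sT_J(G-u)\,du.
\]
Then
\begin{equation}
T_J(G+s)\le T^-(G)\le T_J(G)\le T^+(G)\le T_J(G-s).\label{sand}
\end{equation}
Let $S$ be the median of $T^-$, $W$ and $T^+$.

By (\ref{sand}), $S$ is Fisher-consistent on $J$. Let $\alpha<\beta$ be in $J$ and $0\le\eps<\eps^*(\alpha,\beta)-\delta$. Apply (\ref{stab}) with $\eps'>\eps+\delta$. By (\ref{sand}), $S\le t_1$ on $V_\eps(\alpha)$ and $S\ge t_2$ on $V_\eps(\beta)$. This proves (a).

If $d(G,H)\le v$, then $H\ge G-v$. Shifting the interval of integration gives
\[
T^\pm(H)\le T^\pm(G-v)\le T^\pm(G)+v|J|/s.
\]
So $T^\pm$ are Lipschitz with constant $|J|/(m\delta)$, which proves (b).

Let $\theta$ be interior to $J$ and $u>0$. Then $F_\theta+u\in L(t,0)$ for some $t<\theta$, and $F_\theta-u\in R(t,0)$ for some $t>\theta$. By (\ref{key}), $T^-(F_\theta)<\theta=W(F_\theta)<T^+(F_\theta)$. Part (c) follows by continuity.

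\subsection{Proof of Theorem \ref{ThNormal}\label{ApNormal}}

By Lemma \ref{LemCuts}(a), all pairs near $(\theta,\theta)$ have the single cut $k$. Hence there is $\eps_1>0$ such that, for $t$ near $\theta$, the path of $t$ is given on $[0,\eps_1]$ by
\[
f_\eps(k)=F_t(k),\qquad g_\eps(k)=\bar F_t(k),
\]
and $k_-(a_t(\eps_1))=k_+(b_t(\eps_1))=k$. In particular the path depends continuously on $t$.

Take first $t=\theta$. The ratio $f_{\eps_1}(j)/F_\theta(j)$ is strictly decreasing in $j$, the ratio $g_{\eps_1}(j)/\bar F_\theta(j)$ is strictly increasing, and both equal one at $j=k$. So $F_\theta(j)-f_{\eps_1}(j)$ for $j>k$, and $\bar F_\theta(j)-g_{\eps_1}(j)$ for $j<k$, are bounded below by a positive constant. This remains true for $t$ near $\theta$, with $F_\theta$ replaced by any $G$ near $F_\theta$.

For such $t$ and $G$, therefore, $G\in L(a_t(\eps_1),\eps_1)$ if $G(k)\ge F_t(k)$, and $G\in R(b_t(\eps_1),\eps_1)$ otherwise. By (\ref{key}), $T^*(G)$ solves $F_t(k)=G(k)$. The Central Limit Theorem and the delta method complete the proof.

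\bigskip

\textbf{References}

Cho, M., Luo, Y. and Gao, C. (2025). Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.

Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{The Annals of Statistics}, \textbf{16}, 552--586.

Filippov, A.F. (1988). \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, Dordrecht.

He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{The Annals of Statistics}, \textbf{21}, 314--337.

He, X., Simpson, D.G. and Portnoy, S.L. (1990). Breakdown robustness of tests. \emph{Journal of the American Statistical Association}, \textbf{85}, 446--452.

Huber, P.J. (1964). Robust estimation of a location parameter. \emph{The Annals of Mathematical Statistics}, \textbf{35}, 73--101.

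Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

Martin, R.D. and Zamar, R.H. (1989). Asymptotically min-max bias robust M-estimates of scale for positive random variables. \emph{Journal of the American Statistical Association}, \textbf{84}, 494--501.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, \textbf{18}, 1269--1283.

Riedel, M. (1989). On the bias-robustness in the location model I. \emph{Statistics}, \textbf{20}, 223--233.

Rose, H. (1958). Consistency of preference: the two-commodity case. \emph{The Review of Economic Studies}, \textbf{25}, 124--125.

\end{document}
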